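\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\uad}{\mathcal U_{\rm ad}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title{A sharp threshold for the Tikhonov weight in the sparse optimal control of a phase field tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
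\maketitle

\begin{abstract}
\noindent
We study the sparse optimal control of a relaxed viscous Cahn--Hilliard tumor model with logarithmic potential when the weight $\kappa$ of the $L^1$ term and the Tikhonov weight $b=o(\kappa^2)$ vanish together. The distributed target is generated by a continuous reference drug dose below the maximal one, and we ask whether the optimal controls recover this dose. We assume smooth nonlinearities, a constant drug efficiency, and a source condition, which we verify for an explicit class of data. In the region where the reference dose is positive and the nutrient control is strictly inactive, the answer is decided by a threshold function $c_*(x,t)$, given by a formula in terms of the proliferation function and a limiting adjoint state. Where $\lim b/\kappa^4>c_*$, the optimal doses converge locally uniformly. Where $\lim b/\kappa^4<c_*$, they oscillate within distances of order $\sqrt\kappa$, and their mean square error has a lower bound that does not degenerate at the threshold. We also show that the spectrum of the reduced Hessian in the drug directions begins at $b-(\max c_*+o(1))\kappa^4$.

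\medskip\noindent{\bf Key words:} Optimal control, tumor growth models, sparsity, Tikhonov regularization, second-order conditions, pattern formation

\medskip\noindent{\bf MSC2020 Subject Classification:} 35B36, 35B53, 35K57, 49K20, 49K40.
\end{abstract}

\section{Introduction}

Fix a bounded smooth domain $\Omega\subset\R^3$ and positive constants $T,\alpha,\beta,\chi,h$, and write $Q=\Omega\times(0,T)$. For weights $b,\kappa>0$ we study the following problem.

\medskip\noindent{\bf (CP$_{b,\kappa}$)}\quad Minimize
\begin{equation}
J(\bu)=\frac12\iint_Q|\vp-\hat\vp|^2+\frac b2\iint_Q(u_1^2+u_2^2)+\kappa\iint_Q(|u_1|+|u_2|)
\end{equation}
over $\uad=\{\bu=(u_1,u_2)\in L^\infty(Q)^2:\ \underline u_i\le u_i\le\overline u_i\}$, where
\begin{align}
&\alpha\dt\mu+\dt\vp-\Delta\mu=P(\vp)N-hu_1&&\text{in }Q,\label{s1}\\
&\beta\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp-P(\vp)N+u_2&&\text{in }Q,\label{s3}\\
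&\dn\mu=\dn\vp=\dn\sigma=0&&\text{on }\partial\Omega\times(0,T),\\
&(\mu,\vp,\sigma)(0)=(\mu_0,\vp_0,\sigma_0)&&\text{in }\Omega,\label{s5}
\end{align}
and $N:=\sigma+\chi(1-\vp)-\mu$.

\medskip
The system goes back to \cite{HZO}. Its unknowns are the tumor fraction $\vp$, the chemical potential $\mu$ and the nutrient $\sigma$. The function $P$ describes proliferation, and the double-well potential $F$ may be logarithmic. The control $u_1$ is the dose of a cytotoxic drug with efficiency $h$, while $u_2$ acts on the nutrient.

First- and second-order conditions without the $L^1$ term were obtained in \cite{CSS1,CSS2}, and sparsity was studied in \cite{ST1,CSS3}. Our starting point is the paper \cite{ST} of Sprekels and Tr\"oltzsch. They compute the Hessian of the smooth part of $J$ and prove that its positivity on a critical cone implies quadratic growth. Similar results for other Cahn--Hilliard systems are in \cite{CST,CS}, and sparse control with a hyperbolic relaxation is treated in \cite{CRS}. For global optimality criteria in a related tumor model, see \cite{EK}.

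We ask how large $b$ must be, relative to $\kappa$, for the problem to behave well. Suppose that $\hat\vp$ is the tumor fraction produced by a therapy $\hat\bu=(\hat u,0)$. \emph{Do the optimal controls reproduce $\hat u$ when both weights are small?} Under a source condition they converge weakly. The usual comparison of norms makes the convergence strong if $\kappa^2=o(b)$ (Remark \ref{usual}), but gives no information for smaller $b$.

We show that the transition takes place at $b\sim\kappa^4$, and we find the constant. Assume {\bf (A1)}--{\bf (A3)} and {\bf (C1)}--{\bf (C3)} below. These include smoothness of $F$ and $P$, continuity of $\hat u$, a source condition, $b=o(\kappa^2)$, and $b/\kappa^4\to c$. The adjoint states divided by $\kappa$ then have a limit $(\hat p,\hat q,\hat r)$ that does not depend on $c$. Put
\[
c_*=\frac{27}{16}\,h^2\Big(\big[P'(\hat\vp)(\hat p-\hat r)\big]^+\Big)^4 .
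\]
In the region $\{\hat u>0,\ |\hat r|<1\}$, globally optimal doses behave as follows.
\begin{itemize}
\item Where $c>c_*$, they converge locally uniformly to $\hat u$ (Theorem \ref{above}).
\item Where $c<c_*$, they equal $0$ or $\overline u_1$ on a fixed fraction of every parabolic cylinder of radius $R\sqrt\kappa$, with locally uniform constants. Their squared error is asymptotically at least $\frac12\min\{\hat u,\overline u_1-\hat u\}^2$ in the mean, however close $c$ is to $c_*$ (Theorem \ref{below}).
\end{itemize}
Moreover, the Hessian in the drug directions loses positivity at $c=\max c_*$. If $c>\max c_*$ and $\max|\hat r|<1$, the optimal control is eventually unique and satisfies the coercivity hypothesis of \cite{ST} (Theorem \ref{hess}). Proposition \ref{class} gives explicit data for which the source condition holds and $c_*>0$ wherever $\hat u>0$.

The mechanism lies in a mixed term of the Hessian formula of \cite{ST}. Where the dose is positive, the $L^1$ term is affine and adds nothing to the second variation. However, it keeps the adjoint state at size $\kappa$. Since the proliferation term contains $P(\vp)\mu$, and $\mu$ contains $-\Delta\vp$, this creates a gradient term of size $\kappa$ in the Hessian, which can be negative.

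Earlier work on vanishing weights includes the limit $b\to0$ for fixed $\kappa$ \cite{WW,CRT,PW}, the limit $\kappa\to0$ for fixed $b$ \cite{NS}, and proportional weights in linear inverse problems \cite{JLS}. We know of no result that locates a transition of the above kind. Closest to our instability argument are \cite{M,MN}, where oscillating perturbations yield pointwise information from second-order conditions in parabolic problems without a Tikhonov term. We also borrow the source condition from \cite{BO}, the certificate of minimal norm from \cite{DP}, and the combination of doubling and Liouville theorems from \cite{PQS}. Patterns caused by a negative gradient term, and their study by rescaling, are familiar in the calculus of variations \cite{CMM,AM}.

Section 2 collects facts on the state and adjoint systems. Section 3 contains the main results. The Appendix treats the constant coefficient problem that arises after rescaling.

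We write $\|\cdot\|$ for the $L^2$ norm on the domain of the function in question, and $\wto$ for weak convergence in $L^2$. We set $H^2_N=\{v\in H^2(\Omega):\dn v=0\}$ and
\[
Z=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2_N),\qquad A=\alpha\dt-\Delta,\quad B=\beta\dt-\Delta,\quad L=AB .
\]
Stars on operators denote formal adjoints. Orders of derivatives and degrees of polynomials are parabolic, so that time counts twice. We use the H\"older spaces $\cC^s=C^{s,s/2}$, the linear $L^m$ and Schauder estimates, and the embeddings $Z\subset L^{10}(Q)$ and $W^{2,1}_{10}(Q)\subset\cC^{3/2}(\overline Q)$; see \cite{LSU}. Points of $\R^4$ are $z=(x,t)$, and
\[
Q_R(z)=z+\{|x|<R,\ |t|<R^2\},\qquad \cB_R=\{z\in\R^4:|z|<R\}.
\]
Given points $z_n$ and lengths $\ell_n$, we put $\Theta_n(x,t)=z_n+(\ell_nx,\ell_n^2t)$. Constants $C$ never depend on $n$ or on the admissible control.

\section{General setting and properties of the state and adjoint systems}

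The following assumptions are in force throughout.
\begin{description}
\item[(A1)] $\alpha,\beta,\chi,h$ are positive constants, and $\underline u_i<0<\overline u_i$ are constants.
\item[(A2)] $F=F_1+F_2$. Here $F_1:\R\to[0,\infty]$ is convex, lower semicontinuous and $C^\infty$ on $(-1,1)$, with $F_1(0)=0$ and $F_1'(s)\to\pm\infty$ as $s\to\pm1$, and $F_2\in C^\infty(\R)$ has a Lipschitz derivative. Moreover, $0\le P\in C^\infty(\R)\cap W^{3,\infty}(\R)$.
\item[(A3)] $\mu_0,\sigma_0\in H^1(\Omega)\cap L^\infty(\Omega)$, $\vp_0\in H^2_N$, and $\max_{\overline\Omega}|\vp_0|<1$.
\end{description}
The next theorem is taken from \cite[Sect.~2]{ST}, which builds on \cite{CSS2,CSS3}.

\begin{theorem}\label{known}
For $\bu\in\uad$, the system \eqref{s1}--\eqref{s5} has a unique strong solution. Uniformly in $\bu$, the functions $\mu,\sigma$ are bounded in $Z\cap L^\infty(Q)$, and $\vp$ is bounded in $W^{1,\infty}(0,T;L^2(\Omega))\cap L^\infty(0,T;H^2_N)$ with values in a fixed compact subset of $(-1,1)$. The control-to-state map into $Z^3$ is Lipschitz on $\uad$ for the $L^2$ norm, and $C^2$ near $\uad$ for the $L^\infty$ norm. Its derivative in the direction $\bv$ is the solution $(\eta,\xi,\theta)\in Z^3$, with zero initial values, of
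\begin{align}
&A\eta+\dt\xi=P(\vp)(\theta-\chi\xi-\eta)+P'(\vp)N\xi-hv_1,\label{l1}\\
&B\xi+F''(\vp)\xi=\eta+\chi\theta,\label{l2}\\
&\dt\theta-\Delta\theta+\chi\Delta\xi=-P(\vp)(\theta-\chi\xi-\eta)-P'(\vp)N\xi+v_2.\label{l3}
\end{align}
This system is uniquely solvable for all $\bv\in L^2(Q)^2$, and $\|(\eta,\xi,\theta)\|_{Z^3}\le C\|\bv\|$.
\end{theorem}

We note three consequences. By compactness and uniqueness, $\bu_n\wto\bu$ in $\uad$ implies $\vp_n\to\vp$ uniformly and $(\mu_n,\sigma_n)\to(\mu,\sigma)$ in $L^2(Q)^2$. Since $H^2(\Omega)$ is an algebra embedded in $L^\infty(\Omega)$, multiplication by $P(\vp)$ or $F''(\vp)$ is uniformly bounded on $Z$. Finally, $B\vp$ is bounded, so $\vp$ is uniformly bounded in $W^{2,1}_{m,\rm loc}(Q)$ for every $m<\infty$.

The \emph{adjoint state at $\bu$ with datum $f\in L^2(Q)$} is the solution $(p,q,r)\in Z^3$, vanishing at $t=T$, of
\begin{align}
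&B^*q-\dt p+\chi\Delta r+F''(\vp)q+\big(\chi P(\vp)-P'(\vp)N\big)d=f,\label{a1}\\
&A^*p=q-P(\vp)d,\qquad -\dt r-\Delta r=\chi q+P(\vp)d,\label{a2}
\end{align}
where $d:=p-r$.

\begin{lemma}\label{adj}
The adjoint state exists, is unique, and satisfies
\begin{gather}
\|q\|_Z+\|p\|_{W^{2,1}_{10}(Q)}+\|r\|_{W^{2,1}_{10}(Q)}\le C\|f\|,\label{adjest}\\
\iint_Qf\xi=\iint_Q(-hpv_1+rv_2).\label{dual}
\end{gather}
If $\bu_n\wto\bu$ and $f_n\wto f$, then $p_n\to p$ and $r_n\to r$ uniformly. If $\check\vp,\check N$ belong to $\bu+\bv\in\uad$, then
\begin{equation}\label{cone}
\|\check\vp-\vp-\xi\|\le C\big(\|\check N-N\|+\|\check\vp-\vp\|_{L^\infty}\big)\|\check\vp-\vp\| .
\end{equation}
\end{lemma}

\begin{proof}
For given $q$, the heat equations \eqref{a2} determine $p,r$. Their $Z$ norms over $(t,T)$ are bounded by the $L^2$ norm of $q$ over $(t,T)$. Hence \eqref{a1} is a backward heat equation for $q$ with a bounded Volterra perturbation. A contraction argument and Gronwall's lemma give a unique solution with $\|q\|_Z\le C\|f\|$. The $L^{10}$ estimate for \eqref{a2} completes \eqref{adjest}. Integration by parts gives \eqref{dual}, and the convergence statement follows from compactness and uniqueness.

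Put $y=\check\vp-\vp$. Testing the difference of the two state systems with $(p,q,r)$ and using \eqref{dual}, we find
\begin{align*}
\iint_Qf(y-\xi)={}&\iint_Qd\,\Big[(P(\check\vp)-P(\vp))(\check N-N)+\big(P(\check\vp)-P(\vp)-P'(\vp)y\big)N\Big]\\
&-\iint_Qq\,\big(F'(\check\vp)-F'(\vp)-F''(\vp)y\big).
\end{align*}
Since $\|d\|_{L^\infty}+\|q\|\le C\|f\|$ and $f$ is arbitrary, \eqref{cone} follows.
\end{proof}

We will need a scalar equation for $p$. By \eqref{s2}, $N=M-B\vp$, where $M=(1+\chi)\sigma+\chi(1-\vp)-F'(\vp)$. Insert this and $q=A^*p+P(\vp)d$ into \eqref{a1}. Since $B\vp+B^*\vp=-2\Delta\vp$, we obtain
\begin{equation}\label{scalar}
L^*p=f+2P'(\vp)d\,\Delta\vp+P''(\vp)d\,|\nabla\vp|^2+2P'(\vp)\nabla d\cdot\nabla\vp+H,
\end{equation}
where
\[
H=\dt p-\chi\Delta r-F''(\vp)q+\big(P'(\vp)M-\chi P(\vp)\big)d-P(\vp)B^*d .
\]

\section{The optimal control problem with small weights}

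We now specify the target.
\begin{description}
\item[(C1)] $\hat\vp$ is the tumor fraction belonging to $\hat\bu=(\hat u,0)$, where $\hat u\in C(\overline Q)$ and $0\le\hat u<\overline u_1$.
\end{description}
A function $f\in L^2(Q)$ is a \emph{certificate} if the adjoint state at $\hat\bu$ with datum $f$ satisfies
\[
|hp|\le1\ \text{ and }\ |r|\le1\ \text{ in }Q,\qquad hp=1\ \text{ on }\{\hat u>0\}.
\]
Our source condition and our assumption on the weights are the following.
\begin{description}
\item[(C2)] There is a certificate with $\max_{\overline Q}|r|<1$.
\item[(C3)] $b_n,\kappa_n>0$, $\kappa_n\to0$, $b_n=o(\kappa_n^2)$, and $b_n/\kappa_n^4\to c\in[0,\infty]$.
\end{description}
The certificates form a closed convex set. Let $\hat f$ be its element of least norm, with adjoint state $(\hat p,\hat q,\hat r)$. We define
\begin{equation}\label{thr}
\Gamma(w)=\frac{27}{16}h^2(w^+)^4,\qquad \hat w=P'(\hat\vp)(\hat p-\hat r),\qquad c_*=\Gamma(\hat w)\in C(\overline Q),
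\end{equation}
and the open set
\[
G=\{z\in Q:\ \hat u(z)>0,\ |\hat r(z)|<1\}.
\]
The next result shows that {\bf (C2)} holds for many data, with $G$ large and $c_*$ positive.

\begin{proposition}\label{class}
Assume {\bf (C1)}. Let $\hat u$ vanish for $t$ near $T$, and let
\[
\alpha\chi<1,\qquad h>h_*:=1-(1-\alpha\chi)e^{-(1+\chi)T\|P\|_{L^\infty}} .
\]
Then {\bf (C2)} holds. If also $P'>0$ on $(-1,1)$, then $c_*>0$ on $\{\hat u>0\}$, and $G$ has full measure in this set, in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $h<1$;
\item[\rm(b)] $\alpha=1$;
\item[\rm(c)] $\mu_0,\vp_0,\sigma_0,\hat u$ do not depend on $x$.
\end{enumerate}
In cases {\rm(b)} and {\rm(c)} we even have $\max_{\overline Q}|\hat r|<1$.
\end{proposition}

\begin{proof}
For a solution of \eqref{a2} at $\hat\bu$, the function $g=r-\alpha\chi p$ satisfies
\[
-\dt g-\Delta g=(1+\chi)P(\hat\vp)\big((1-\alpha\chi)p-g\big)+\chi(\alpha-1)\Delta p,\qquad g(T)=0 .
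\]
Comparison with $\pm h^{-1}(1-\alpha\chi)\big(1-e^{-(1+\chi)\|P\|_{L^\infty}(T-t)}\big)$ shows that
\begin{equation}\label{mp}
|hp|\le1\ \text{ and }\ (\alpha-1)\Delta p=0\quad\Longrightarrow\quad|r|\le h_*/h<1 .
\end{equation}
Choose a smooth $p=p(t)$ with $0\le hp\le1$ that vanishes near $T$ and equals $1/h$ on $\{\hat u>0\}$. Eliminating $q$ from \eqref{a2} leaves a backward heat equation for $r$. Solve it with $r(T)=0$, put $q=A^*p+P(\hat\vp)d\in Z$, and define $f$ by \eqref{a1}. By \eqref{mp}, this $f$ verifies {\bf (C2)}.

In case (b), \eqref{mp} applies to $\hat p$. In case (c) the reference state is independent of $x$, so the spatial mean of a certificate is a certificate. Hence $\hat f$ and $\hat p$ are independent of $x$, and \eqref{mp} applies again. In both cases $\hat p-\hat r\ge(1-h_*)/h>0$ on $\{\hat u>0\}$.

In case (a), $\hat p-\hat r\ge1/h-1>0$ on $\{\hat u>0\}$. Since $\hat p$ is constant there, \eqref{a2} gives $-\dt\hat r-\Delta\hat r=(1+\chi)P(\hat\vp)(\hat p-\hat r)>0$. The left side vanishes a.e.\ on each level set of $\hat r$. Thus $\{\hat u>0,\ |\hat r|=1\}$ is a null set.
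\end{proof}

From now on we assume {\bf (C1)}--{\bf (C3)}. We write (CP$_n$) for the problem with weights $b_n,\kappa_n$, and $J_n$ for its cost. All statements below apply to subsequences as well.

\subsection{First-order conditions and weak convergence}

Let $\cT(\bu)=\frac12\|\vp-\hat\vp\|^2$, and let $(p,q,r)$ be the adjoint state at $\bu$ with datum $(\vp-\hat\vp)/\kappa$. By \cite[Sect.~3]{ST},
\begin{align}
\cT'(\bu)[\bv]&=\kappa\iint_Q(-hpv_1+rv_2),\nonumber\\
\cT''(\bu)[\bv]^2&=\|\xi\|^2+\kappa\iint_Q\Big[2P'(\vp)d\,\xi(\theta-\chi\xi-\eta)+\big(P''(\vp)Nd-F'''(\vp)q\big)\xi^2\Big].\label{T2}
\end{align}
These forms extend to $\bv\in L^2(Q)^2$. By the same reference, global minimizers exist, and every local minimizer in the sense of $L^\infty(Q)^2$ is \emph{stationary}, that is,
\begin{equation}\label{stat}
hp-\frac b\kappa u_1\in\partial j_1(u_1),\qquad -r-\frac b\kappa u_2\in\partial j_2(u_2)\qquad\text{a.e.\ in }Q .
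\end{equation}
Here $j_i(s)=|s|$ on $[\underline u_i,\overline u_i]$ and $j_i=\infty$ elsewhere.

For a sequence $\bu_n\in\uad$, we put $f_n=(\vp_n-\hat\vp)/\kappa_n$ and denote by $(p_n,q_n,r_n)$ the adjoint state at $\bu_n$ with datum $f_n$. We call the sequence \emph{consistent} if $\bu_n\wto\hat\bu$ and $\|f_n-\hat f\|\to0$. In that case, Lemma \ref{adj} gives
\begin{equation}\label{unif}
p_n\to\hat p,\qquad r_n\to\hat r,\qquad w_n:=P'(\vp_n)d_n\to\hat w\qquad\text{uniformly in }Q.
\end{equation}

\begin{proposition}\label{weak}
Global minimizers of {\rm(CP$_n$)} converge weakly to $\hat\bu$. Every sequence of stationary controls of {\rm(CP$_n$)} that converges weakly to $\hat\bu$ is consistent.
\end{proposition}

\begin{proof}
Put $\bv=\bu_n-\hat\bu$. Take the certificate from {\bf (C2)}, with $|r|\le1-\delta$. By \eqref{dual} and \eqref{cone},
\begin{equation}\label{breg}
\|\bu_n\|_{L^1}-\|\hat\bu\|_{L^1}\ge\iint_Q(hpv_1-rv_2)+\delta\|v_2\|_{L^1}\ge-C\|\vp_n-\hat\vp\|+\delta\|v_2\|_{L^1}.
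\end{equation}
For global minimizers, $J_n(\bu_n)\le J_n(\hat\bu)$ therefore yields
\[
\tfrac12\|\vp_n-\hat\vp\|^2+\delta\kappa_n\|v_2\|_{L^1}\le C\kappa_n\|\vp_n-\hat\vp\|+Cb_n .
\]
So every weak limit point has the form $(u_1,0)$ and has tumor fraction $\hat\vp$. By \eqref{s2} and \eqref{s3}, the difference $y$ between its nutrient and that of $\hat\bu$ solves $\dt y-\Delta y+(1+\chi)P(\hat\vp)y=0$ with $y(0)=0$. Hence the two states coincide, and \eqref{s1} gives $u_1=\hat u$.

Now let $\bu_n\wto\hat\bu$ be stationary. A certificate is characterized by $hp\in\partial j_1(\hat u)$ and $-r\in\partial j_2(0)$. Thus \eqref{stat} and monotonicity give
\[
\iint_Q\big(h(p_n-\hat p)v_1-(r_n-\hat r)v_2\big)\ge-Cb_n/\kappa_n .
\]
Apply \eqref{dual} and \eqref{cone} at $\hat\bu$ with increment $\bv$, and at $\bu_n$ with increment $-\bv$. The bracket in \eqref{cone} tends to zero. After division by $\kappa_n$ we obtain
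\[
(1-o(1))\|f_n\|^2\le(\|\hat f\|+o(1))\|f_n\|+Cb_n/\kappa_n^2 .
\]
Hence $\limsup\|f_n\|\le\|\hat f\|$. By Lemma \ref{adj} and the weak-strong closedness of subdifferentials, we may pass to the limit in \eqref{stat}. It follows that every weak limit point of $(f_n)$ is a certificate. It must equal $\hat f$, and the convergence is strong.
\end{proof}

\begin{remark}\label{usual}
For arbitrary weights, \eqref{breg} shows that global minimizers satisfy $\|\bu\|^2\le\|\hat\bu\|^2+C\kappa^2/b$. This turns weak into strong convergence if $\kappa^2=o(b)$, but is of no use under {\bf (C3)}.
\end{remark}

\subsection{Second-order conditions}

We abbreviate $\cT''(\bu)[(v,0)]^2$ to $\cT''(\bu)[v]^2$, and we put $\|\xi\|_{(n)}^2=\|\xi\|^2+\kappa_n^4\|L\xi\|^2$. We first isolate the principal part of the Hessian.

\begin{lemma}\label{princ}
Let $(\bu_n)$ be consistent, and let $(\eta,\xi,\theta)$ be the linearized state at $\bu_n$ in the direction $(v,0)$. Uniformly in $v\in L^2(Q)$,
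\begin{gather}
\|L\xi+hv\|\le C\|\xi\|_Z,\qquad \kappa_n\|\xi\|_Z\le C\|\xi\|_{(n)},\label{e1}\\
2w\kappa_n\|\nabla\xi\|^2\le\|\xi\|^2+h^{-2}\Gamma(w)\kappa_n^4\|L\xi\|^2\qquad(w\in\R),\label{e2}\\
\cT''(\bu_n)[v]^2=\|\xi\|^2-2\kappa_n\iint_Q\hat w|\nabla\xi|^2+o(1)\|\xi\|_{(n)}^2 .\label{e3}
\end{gather}
\end{lemma}

\begin{proof}
We omit the argument $\vp_n$. Eliminating $\eta$ from \eqref{l3} gives
\[
\dt\theta-\Delta\theta+(1+\chi)P\theta=-\chi\Delta\xi+PB\xi+(\chi P+PF''-P'N_n)\xi ,
\]
so $\|\theta\|_Z\le C\|\xi\|_Z$. Test this equation with the solution $\psi\in Z$ of $-\dt\psi-\Delta\psi+(1+\chi)P\psi=\theta$, $\psi(T)=0$, and move all derivatives off $\xi$. Since $\|\psi\|_Z+\|P\psi\|_Z\le C\|\theta\|$, we get $\|\theta\|\le C\|\xi\|$. With \eqref{l2},
\begin{equation}\label{e4}
\|\theta\|+\|\eta-B\xi\|\le C\|\xi\| .
\end{equation}
Moreover, $B\xi=\eta+\chi\theta-F''\xi$ belongs to $Z$ and vanishes at $t=0$. Applying $A$ and using \eqref{l1} proves the first inequality in \eqref{e1}.

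Expand in eigenfunctions of $-\Delta$ with Neumann conditions, with eigenvalues $\lambda_j$, and denote coefficients by the index $j$. If $y\in H^1(0,T)$ and $y(0)=0$, then $\|\alpha y'+\lambda_jy\|^2\ge\alpha^2\|y'\|^2+\lambda_j^2\|y\|^2$. Apply this to $(B\xi)_j$, and then, with $\beta$ in place of $\alpha$, to $\xi_j$ and $\xi_j'$. This gives
\[
\lambda_j^2\|\xi_j\|\le\|(L\xi)_j\|,\qquad\|\xi_j\|_{H^2(0,T)}\le C\|(L\xi)_j\| .
\]
Interpolation and summation yield $\|\xi\|_Z^2\le C\|\xi\|\|L\xi\|$, which completes \eqref{e1}. Inequality \eqref{e2} follows by taking $s=\kappa_n\lambda_j$ in
\begin{equation}\label{young}
2ws\le1+\tfrac{27}{16}(w^+)^4s^4\qquad(s\ge0).
\end{equation}
For $w>0$, equality holds in \eqref{young} at $s=2/(3w)$.

In \eqref{T2}, the term containing $q_n$ is bounded by
\[
C\kappa_n\|q_n\|_{L^{10}}\|\xi\|^{7/4}\|\xi\|_{L^{10}}^{1/4}\le C\kappa_n^{3/4}\|\xi\|_{(n)}^2 .
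\]
Together with \eqref{unif}, \eqref{e1} and \eqref{e4}, this gives \eqref{e3} with $\xi B\xi$ in place of $|\nabla\xi|^2$. Since $\hat w(T)=0$, we can choose $w_\delta\in C^1(\overline Q)$ with $w_\delta(T)=0$ and $|w_\delta-\hat w|\le\delta$. Then
\[
\iint_Qw_\delta\big(\xi B\xi-|\nabla\xi|^2\big)=\iint_Q\Big(\xi\nabla w_\delta\cdot\nabla\xi-\frac\beta2\xi^2\dt w_\delta\Big).
\]
Therefore $\kappa_n\big|\iint_Q\hat w(\xi B\xi-|\nabla\xi|^2)\big|\le(C\delta+C_\delta\sqrt{\kappa_n})\|\xi\|_{(n)}^2$. As $\delta>0$ is arbitrary, \eqref{e3} follows.
\end{proof}

Let $\cH=\{X\in L^2(\R^4):LX\in L^2(\R^4)\}$, with the graph norm. Equivalently, all derivatives of $X$ of order at most four are square integrable. For $c',w\in\R$ put
\begin{equation}\label{energy}
e_{c',w}(X)=c'|LX|^2+h^2\big(X^2-2w|\nabla X|^2\big),\qquad\cE_{c',w}(X)=\int_{\R^4}e_{c',w}(X).
\end{equation}
We say that $U$ has \emph{zero moments} if it is orthogonal to $1,x_1,x_2,x_3$ on $\R^4$.

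\begin{lemma}\label{conc}
Let $(\bu_n)$ be consistent, $z_n\to z_0\in Q$, and $\ell_n=\sqrt{\kappa_n}$. Let $U_n$ have zero moments, with $|U_n(z)|\le Ce^{-\eps|z|}$ for some $\eps>0$, and let $U_n\wto LX$ with $X\in\cH$. Suppose that the functions $v_n=U_n\circ\Theta_n^{-1}$ are supported in a fixed compact set $K\subset Q$. Then
\[
\ell_n^{-13}\,\cT''(\bu_n)[v_n]^2\to\cE_{0,\hat w(z_0)}(X).
\]
\end{lemma}

\begin{proof}
Let $(k,\tau)$ be the Fourier variables and $\rho=|k|+|\tau|^{1/2}$. The Fourier transforms of $U_n$ converge pointwise and are bounded by $C\min\{1,\rho^2\}$. The symbol of $L$ has modulus comparable to $\rho^4$, and $\min\{\rho^{-2},\rho^{-4}\}\in L^2(\R^4)$. Hence $U_n=LX_n$, where $X_n$ is bounded in $\cH$ and $X_n\to X$ in $L^2$. By interpolation, $\nabla X_n\to\nabla X$ in $L^2$. The function $\psi_n=-h\ell_n^4X_n\circ\Theta_n^{-1}$ satisfies $L\psi_n=-hv_n$ and $\|\psi_n\|=O(\ell_n^{13/2})$.

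Fix $\omega\in C_c^\infty(Q)$ equal to one near $K\cup\{z_0\}$. Let $\xi_n$ be the linearized tumor fraction for $(v_n,0)$, and take the adjoint state at $\bu_n$ with an arbitrary datum $f$, $\|f\|\le1$. As $A^*p$ is bounded in $Z$, interior regularity shows that $\omega p$ is bounded in $\cH$. By \eqref{dual},
\[
\iint_Qf(\xi_n-\omega\psi_n)=\int_{\R^4}\big(L^*(\omega p)-\omega f\big)\psi_n .
\]
The bracket is bounded in $L^2(\R^4)$. By \eqref{scalar} and \eqref{adjest}, it is also bounded in $L^{10}$ near $z_0$. For small $s>0$, the right side is thus at most
\[
C|\cB_s|^{2/5}\|\psi_n\|+C\|\psi_n\|_{L^2(\R^4\setminus(z_0+\cB_s))}.
\]
The last norm is $o(\ell_n^{13/2})$ for fixed $s$. Hence $\|\xi_n-\omega\psi_n\|=o(\ell_n^{13/2})$.

Also $\|L\xi_n\|\le C\|v_n\|=O(\ell_n^{5/2})$, so $\|\xi_n\|_{(n)}=O(\ell_n^{13/2})$. By \eqref{e1}, $\|\Delta(\xi_n-\omega\psi_n)\|=O(\ell_n^{9/2})$, and therefore $\|\nabla(\xi_n-\omega\psi_n)\|=o(\ell_n^{11/2})$. We may now replace $\xi_n$ by $\omega\psi_n$ in the two main terms of \eqref{e3} and change variables.
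\end{proof}

\begin{theorem}[Positivity of the Hessian]\label{hess}
Assume {\bf (A1)}--{\bf (A3)} and {\bf (C1)}--{\bf (C3)}, and put $\bar c=\max_{\overline Q}c_*$. Every consistent sequence, and in particular every sequence of global minimizers, satisfies
\begin{equation}\label{bottom}
\inf_{\|v\|=1}\Big(\cT''(\bu_n)[v]^2+b_n\|v\|^2\Big)=b_n-(\bar c+o(1))\kappa_n^4 .
\end{equation}
If $c>\bar c$ and $\max_{\overline Q}|\hat r|<1$, then {\rm(CP$_n$)} has exactly one global minimizer for large $n$. It satisfies the hypothesis of {\rm\cite[Thm.~3.6]{ST}}, namely, $\cT''(\bu_n)[\bv]^2+b_n\|\bv\|^2>0$ for all nonzero critical directions $\bv$.
\end{theorem}

\begin{proof}
Let $c'>\bar c$, and choose $\delta\in(0,1)$ with $(1-\delta)^{-3}\bar c<c'$. By \eqref{e1},
\[
h^2\kappa_n^4\|v\|^2=\kappa_n^4\|L\xi\|^2+o(1)\|\xi\|_{(n)}^2 .
\]
Using \eqref{e3}, and \eqref{e2} with $w=(1-\delta)^{-1}\max\hat w$, we get
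\[
\cT''(\bu_n)[v]^2+c'\kappa_n^4\|v\|^2\ge\delta\|\xi\|^2+\frac{c'-(1-\delta)^{-3}\bar c}{h^2}\kappa_n^4\|L\xi\|^2-o(1)\|\xi\|_{(n)}^2\ge0
\]
for large $n$. If instead $c'<\bar c$, pick $z_0\in Q$ with $c'<c_*(z_0)$. Lemma \ref{symb} provides $X\in C_c^\infty(\R^4)$ with $\cE_{c',\hat w(z_0)}(X)<0$. By Lemma \ref{conc} with $U_n=LX$, the left side is then negative for $v=v_n$ and large $n$. This proves \eqref{bottom}.

Under the additional assumptions, global minimizers satisfy $|r_n|<1$ in $Q$ for large $n$. So their second components vanish, and so do those of all critical directions \cite[Sect.~3.3]{ST}. The asserted positivity follows from \eqref{bottom}.

Suppose that $\bu_n$ and $\bu_n+(v_n,0)$ are distinct global minimizers along a subsequence. Both sequences are consistent, so their tumor fractions differ by $o(\kappa_n)$ in $L^2$. By \eqref{cone}, the linearized tumor fraction for $(v_n,0)$ is $o(\kappa_n)$ as well. A second use of \eqref{cone} shows that $\bu_n+s_n(v_n,0)$ is consistent for any $s_n\in[0,1]$. By \eqref{bottom}, $J_n$ is then strictly convex on the segment for large $n$, a contradiction.
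\end{proof}

\subsection{Uniform convergence above the threshold}

In this subsection and the next, $\bu_n$ is stationary for (CP$_n$) and $\bu_n\wto\hat\bu$. We write $u_n$ for its first component and put
\[
y_n=\kappa_n(hp_n-1)-b_n\hat u .
\]
Note that $|y_n|\le C\kappa_n$. By \eqref{stat} and \eqref{unif}, on each compact subset of $G$ and for large $n$, the second control vanishes and
\begin{equation}\label{proj}
u_n=\max\big\{0,\min\{\overline u_1,\ \hat u+y_n/b_n\}\big\}.
\end{equation}
To prove $y_n=o(b_n)$, we identify the limits of the rescaled optimality system.

\begin{lemma}\label{blow}
Let $z_n\to z_0\in G$, $\ell_n\to0$, $\kappa_n/\ell_n^2\to\lambda<\infty$ and $b_n/\ell_n^8\to c'<\infty$. Put
\[
Y_n=\ell_n^{-8}y_n\circ\Theta_n,\qquad V_n=(u_n-\hat u)\circ\Theta_n .
\]
Suppose there is $M_0$ such that, for each $R$, $|Y_n|\le M_0$ on $Q_R(0)$ for large $n$. Then, along a subsequence, $Y_n\to Y$ locally uniformly and $V_n\to V$ weakly in $L^2_{\rm loc}(\R^4)$. The latter convergence is locally uniform if $c'>0$. With $w=\lambda\hat w(z_0)$ and $I=[-\hat u(z_0),\overline u_1-\hat u(z_0)]$,
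\begin{gather}
LL^*Y+h^2(V+2w\Delta V)=0\quad\text{in }\mathcal D'(\R^4),\label{lim1}\\
V\in I\quad\text{and}\quad(Y-c'V)(s-V)\le0\ \text{ for all }s\in I,\quad\text{a.e.\ in }\R^4.\label{lim2}
\end{gather}
\end{lemma}

\begin{proof}
(i) \emph{Interior bounds.} We work in a neighborhood of $z_0$ in which the second control vanishes, and shrink it as needed. Since $\vp_n$ is bounded in every $W^{2,1}_m$, so are $\mu_n$ and $\sigma_n$, by \eqref{s1} and \eqref{s3}. In particular they are bounded in $\cC^{7/4}$. Schauder estimates for \eqref{s2} and then \eqref{s3} bound $\vp_n$ and $\sigma_n$ in $\cC^{15/4}$. The same holds for the reference state.

We interpolate this bound with $\|\vp_n-\hat\vp\|=O(\kappa_n)$. The exponent of the $L^2$ norm is $2/(\frac{15}4+\frac52)=\frac8{25}$, so $\|\kappa_nf_n\|_{\cC^{7/4}}=O(\kappa_n^{1/4})$. Start from \eqref{adjest}, and use \eqref{a1} and \eqref{a2} in turn. This estimates $q_n$ in $W^{2,1}_{10}\subset\cC^{3/2}$, then $p_n,r_n,q_n$ in $\cC^{7/2}$, and then $p_n,r_n$ in $\cC^{11/2}$. One more round gives
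\begin{equation}\label{sch}
\kappa_n\big(\|q_n\|_{\cC^{15/4}}+\|p_n\|_{\cC^{23/4}}+\|r_n\|_{\cC^{23/4}}\big)=O(\kappa_n^{1/4}).
\end{equation}

(ii) \emph{Lower-order terms.} Call $(g_n)$ negligible if there are polynomials $\pi_n$ of degree at most three such that $\ell_n^{-4}(g_n-\pi_n)\circ\Theta_n\to0$ locally uniformly. Recall that $\kappa_n=O(\ell_n^2)$. Any sequence with $\|g_n\|_{\cC^{15/4}}=O(\kappa_n^{1/4})$ is negligible, because its Taylor remainder on $Q_{R\ell_n}(z_n)$ is $O(\ell_n^{17/4})$. By \eqref{sch}, this applies to $\kappa_nH_n$, with $H$ as in \eqref{scalar}.

Let $g_n$ be such a sequence, let $\gamma_n$ be bounded in $\cC^s$, and suppose that $\ell_n^{s-4}g_n\circ\Theta_n\to0$ locally uniformly. Splitting $\gamma_n$ into its Taylor polynomial at $z_n$ and a remainder $O(\ell_n^s)$ shows that $g_n\gamma_n$ is negligible. Since $d_n$ and $w_n$ are bounded in $\cC^{3/2}$, this applies in the following three cases:
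\[
\begin{array}{c|c|c|c}
g_n&g_n\circ\Theta_n&\gamma_n&s\\\hline
\kappa_nP''(\vp_n)d_n&O(\ell_n^2)&|\nabla\vp_n|^2&11/4\\
\kappa_nP'(\vp_n)\partial_id_n&O(\ell_n^2)&\partial_i\vp_n&11/4\\
\kappa_n(w_n-w_n(z_n))&O(\ell_n^3)&\Delta\vp_n&7/4
\end{array}
\]
Consequently, \eqref{scalar} becomes
\begin{equation}\label{red}
\kappa_nL^*p_n=\vp_n-\hat\vp+2\kappa_nw_n(z_n)\Delta\vp_n+\text{a negligible term}.
\end{equation}

(iii) \emph{Passage to the limit.} Equations \eqref{s1} and \eqref{s2} give
\[
L\vp_n+hu_n=P(\vp_n)N_n-\dt\vp_n+A\big(\chi\sigma_n-F'(\vp_n)\big).
\]
By (i), the right side converges uniformly near $z_0$ to the continuous function $L\hat\vp+h\hat u$. Since $\hat u$ is continuous, we have, locally uniformly,
\[
\big(L(\vp_n-\hat\vp)\big)\circ\Theta_n=-hV_n+o(1),\qquad(L\vp_n)\circ\Theta_n=-hV_n+L\hat\vp(z_0)+o(1).
\]
The function $Y_n^\circ=\ell_n^{-8}\big(\kappa_n(hp_n-1)-b_n\hat u(z_n)\big)\circ\Theta_n$ differs from $Y_n$ by $o(1)$, locally uniformly. Apply $L$ to \eqref{red} and rescale. As $L$ annihilates polynomials of degree at most three,
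\[
LL^*Y_n^\circ+h^2(V_n+2w\Delta V_n)=\epsilon_n^0+\Delta\epsilon_n^1+L\epsilon_n^2,
\]
where $\epsilon_n^i\to0$ locally uniformly. For $\omega\in C_c^\infty(\R^4)$, it follows that $(1+LL^*)(\omega Y_n^\circ)$ is a finite sum of derivatives of order at most seven of uniformly bounded functions. By Lemma \ref{symb}, $\omega Y_n^\circ$ is a sum of convolutions of these functions with fixed $L^1$ kernels. So it is equicontinuous, and we obtain limits $Y,V$ satisfying \eqref{lim1}.

If $c'>0$, then \eqref{proj} shows that $V_n$ converges locally uniformly. Thus $Y_n-b_n\ell_n^{-8}V_n\to Y-c'V$ locally uniformly for every $c'\ge0$. For $s$ in the interior of $I$, \eqref{proj} gives $(Y_n-b_n\ell_n^{-8}V_n)(s-V_n)\le0$ on any bounded set, for large $n$. This yields \eqref{lim2}.
\end{proof}

\begin{theorem}[Recovery of the dose]\label{above}
Assume {\bf (A1)}--{\bf (A3)} and {\bf (C1)}--{\bf (C3)}. Let $\bu_n\wto\hat\bu$ be stationary for {\rm(CP$_n$)}, as is the case for global minimizers. Then $u_n\to\hat u$ locally uniformly in $G\cap\{c_*<c\}$. Moreover, if $c<\infty$, then
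\begin{equation}\label{ybound}
\sup_K|y_n|=O(\kappa_n^4)\qquad\text{for every compact }K\subset G .
\end{equation}
\end{theorem}

\begin{proof}
We use the doubling argument of \cite{PQS}. Let $K\subset G$ be compact, and suppose that $|y_n|\ge m_n>0$ at some point of $K$. Put $R_n=\kappa_n^{-1/16}$. Starting from this point, replace the current point $z$ by a point of $Q_{R_n|y_n(z)|^{1/8}}(z)$ at which $|y_n|>2|y_n(z)|$, as long as one exists. Since $|y_n|\le C\kappa_n$, the process stops. The radii grow geometrically, so their sum is $O(R_n\kappa_n^{1/8})=o(1)$. In particular, all cylinders lie in $G$ for large $n$.

Let $z_n$ be the last point and $\ell_n=|y_n(z_n)|^{1/8}$. Along a subsequence, $z_n\to z_0\in K$, and
\[
\ell_n\to0,\qquad\ell_n^8\ge m_n,\qquad|Y_n(0)|=1,\qquad|Y_n|\le2\ \text{ on }Q_{R_n}(0).
\]
If $c<\infty$ and \eqref{ybound} fails, we can take $m_n/\kappa_n^4\to\infty$ along a subsequence. Lemma \ref{blow} then gives a bounded solution of \eqref{lim1}--\eqref{lim2} with $c'=w=0$ and $|Y(0)|=1$. This contradicts Lemma \ref{liou}.

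Next let $K\subset G\cap\{c_*<c\}$, so that $c>0$. If $y_n/b_n$ does not tend to zero uniformly on $K$, we can take $m_n=\delta b_n$ with a fixed $\delta>0$. Along a subsequence, Lemma \ref{blow} applies with $c'\le1/\delta$ and $\lambda^4=c'/c$. If $c'=0$, then $w=0$. Otherwise,
\[
\Gamma(w)=\lambda^4c_*(z_0)=c'\,c_*(z_0)/c<c' .
\]
In both cases Lemma \ref{liou} contradicts $|Y(0)|=1$. Hence $y_n/b_n\to0$ uniformly on $K$, and \eqref{proj} concludes the proof.
\end{proof}

\subsection{Oscillation below the threshold}

Put $G_-=G\cap\{c_*>c\}$ and $a=\min\{\hat u,\overline u_1-\hat u\}$. Note that $a>0$ and $\hat w>0$ on $G_-$.

\begin{theorem}[Failure of recovery]\label{below}
Assume {\bf (A1)}--{\bf (A3)} and {\bf (C1)}--{\bf (C3)} with $c<\infty$. Let $\bu_n\wto\hat\bu$ be local minimizers of {\rm(CP$_n$)} in the sense of $L^\infty(Q)^2$.
\begin{enumerate}
\item[\rm(i)] If $\ell_n\to0$ and $\ell_n/\sqrt{\kappa_n}\to\infty$, then the mean of $u_n$ over $Q_{\ell_n}(z)$ tends to $\hat u(z)$, locally uniformly in $z\in G$.
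\item[\rm(ii)] For every compact $K\subset G_-$ there are $R,\vartheta>0$ such that, for large $n$ and all $z\in K$,
\[
\big|Q_{R\sqrt{\kappa_n}}(z)\cap\{u_n=0\text{ or }u_n=\overline u_1\}\big|\ge\vartheta\,|Q_{R\sqrt{\kappa_n}}(z)| .
\]
\item[\rm(iii)] If the $\bu_n$ are global minimizers, then for every open set $O\subset G_-$,
\[
\liminf_{n\to\infty}\iint_O|u_n-\hat u|^2\ge\frac12\iint_Oa^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z_n\to z_0\in G$. By \eqref{ybound}, Lemma \ref{blow} applies with $Y=0$ and $w=0$. Then \eqref{lim1} gives $V=0$, which proves the claim.

In the rest of the proof, $\ell_n=\sqrt{\kappa_n}$.

(ii) By Lemma \ref{symb}, there are $R>0$ and $X\in C_c^\infty(Q_R(0))$ with $\cE_{c,w}(X)<0$ for $w=\min_K\hat w$, and hence for all larger $w$. Suppose that no $\vartheta$ works for this $R$. Along a subsequence, we then find $z_n\to z_0\in K$ and sets $E_n\subset Q_R(0)$ with $|Q_R(0)\setminus E_n|\to0$, such that $u_n(\Theta_nE_n)$ is relatively compact in $(0,\overline u_1)$ for each $n$.

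Let $\pi_n$ be the $L^2(E_n)$ projection of $LX$ onto the affine functions of $x$. Since $LX$ has zero moments, $\pi_n\to0$. Thus $U_n=\mathbf 1_{E_n}(LX-\pi_n)$ has zero moments, is uniformly bounded, and tends to $LX$ in $L^2$. Put $v_n=U_n\circ\Theta_n^{-1}$. For small $|s|$, the control $\bu_n+s(v_n,0)$ is admissible and its $L^1$ norm is affine in $s$. Local minimality and Lemma \ref{conc} give
\[
0\le\ell_n^{-13}\big(\cT''(\bu_n)[v_n]^2+b_n\|v_n\|^2\big)\to\cE_{c,\hat w(z_0)}(X)<0,
\]
a contradiction.

(iii) Fix a compact $K\subset O$ and $\delta\in(0,1)$. Let $z_n\in K$ and $z_n\to z_0$. By \eqref{ybound}, Lemma \ref{blow} yields a limit $(Y,V)$ with $c'=c$ and $w=\hat w(z_0)$. Let $\Phi$ be its potential from Lemma \ref{pot}. The bounds for $Y$, $V$ and the derivatives of $\Phi$ up to order three do not depend on $(z_n)$ or on the subsequence. The constants $C$ below share this property and are independent of $\delta$.

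\emph{A competitor.} We replace $V$ by a plane wave on a large ball. Put
\[
k_*^2=\frac2{3w},\qquad a_0=a(z_0),\qquad\Psi=(1-\delta)a_0k_*^{-4}\cos(k_*x_1),
\]
so that $|L\Psi|\le(1-\delta)a_0$. Take a weight $\zeta(z)=\zeta_0(\eps z)$ as in the Appendix, with $\zeta_0=1$ on $\cB_1$ and $\int_{|z|>1}\zeta_0\le\delta$. For $X=\zeta(\Psi-\Phi)\in\cH$ we have
\[
LX=\zeta(V^\sharp-V),\qquad V^\sharp=L\Psi+\zeta^{-1}[L,\zeta](\Psi-\Phi).
\]
The commutator has order at most three. We can therefore fix $\eps=\eps(K,\delta)\le\delta$ so small that $|V^\sharp|\le(1-\delta/2)a_0$, and that the derivatives of $\zeta$ up to order four are bounded by $\zeta$. With $E_n=Q_{\ell_n^{-1/2}}(0)$, set
\[
U_n=\mathbf 1_{E_n}\zeta(V^\sharp-V_n)-\mathbf 1_{\cB_1}\pi_n,\qquad v_n=U_n\circ\Theta_n^{-1},
\]
where $\pi_n$ is the affine function of $x$ for which $U_n$ has zero moments. The first term decays exponentially, uniformly in $n$, and converges weakly to $LX$, which has zero moments. So $\pi_n\to0$. On $E_n$, the function $V_n+U_n$ is a convex combination of $V_n$ and $V^\sharp-\mathbf 1_{\cB_1}\pi_n$. Since $\Theta_nE_n$ shrinks to $z_0$, we have $0\le u_n+v_n\le\overline u_1$ there for large $n$. Thus $\bu_n+(v_n,0)$ is admissible.

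\emph{Comparison of costs.} By global minimality and Taylor's formula, for some $s_n\in[0,1]$,
\[
0\le\iint_Q\big(b_n(u_n-\hat u)-y_n\big)v_n+\frac{b_n}2\|v_n\|^2+\frac12\cT''\big(\bu_n+s_n(v_n,0)\big)[v_n]^2 .
\]
As $\|v_n\|=O(\kappa_n^{5/4})$, the sequence $\bu_n+s_n(v_n,0)$ is consistent by the Lipschitz estimate in Theorem \ref{known}. If $c>0$, then $U_n\to LX$ strongly in $L^2$. If $c=0$, the middle term is $o(\ell_n^{13})$. Dividing by $\ell_n^{13}$ and using \eqref{ybound} and Lemma \ref{conc}, we obtain
\[
0\le\int_{\R^4}(cV-Y)LX+\frac12\cE_{c,w}(X)=\frac12\int_{\R^4}\big(e_{c,w}(\Phi+X)-e_{c,w}(\Phi)\big).
\]
The equality follows from \eqref{poteq}. On $\cB_{1/\eps}$ we have $\Phi+X=\Psi$, and elsewhere the last integrand is bounded by $C\zeta$. Let $\langle\cdot\rangle$ denote the mean over $\cB_{1/\eps}$. Since $h^2(1-2wk_*^2)k_*^{-8}=-c_*(z_0)$,
\[
\langle e_{c,w}(\Phi)\rangle\le\langle e_{c,w}(\Psi)\rangle+C\delta\le-\tfrac12\big(c_*(z_0)-c\big)a_0^2+C\delta .
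\]
On the other hand, $\cE_{c_*(z_0),w}(\zeta\Phi)\ge0$ by Lemma \ref{symb}, so
\[
\langle e_{c,w}(\Phi)\rangle+\big(c_*(z_0)-c\big)\langle V^2\rangle\ge-C\delta .
\]
As $\min_Kc_*>c$, these inequalities give $\langle V^2\rangle\ge\frac12a_0^2-C\delta$.

\emph{Conclusion.} Let $S_n=\{(\ell_nx,\ell_n^2t):(x,t)\in\cB_{1/\eps}\}$. The points $z_n$ and the subsequence were arbitrary. By weak lower semicontinuity, we therefore have
\[
\frac1{|S_n|}\iint_{z+S_n}|u_n-\hat u|^2\ge\frac12a(z)^2-2C\delta\qquad\text{for all }z\in K
\]
when $n$ is large. Integrate over $z\in K$, and note that $K+S_n\subset O$ for large $n$. Then let $\delta\to0$ and exhaust $O$ by compact sets.
\end{proof}

\begin{remark}
In the notation of \cite{ST}, with $b_2=0$ and tracking weight $b_1$, the threshold reads $b_1^3b_3=c_*\kappa^4$. If $P$ is constant, then $c_*=0$ and $G_-$ is empty. Theorems \ref{above} and \ref{below} do not decide strong convergence on $\{c_*=c\}$ or outside $G$, and they do not determine the geometry of the optimal patterns.
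\end{remark}

\section{Appendix}

The operator $LL^*$ has the symbol
\[
\Lambda(k,\tau)=(\alpha^2\tau^2+|k|^4)(\beta^2\tau^2+|k|^4)\ge|k|^8 ,
\]
and the form \eqref{energy} has the symbol $D_{c',w}=c'\Lambda+h^2(1-2w|k|^2)$.

\begin{lemma}\label{symb}
If $c'<\Gamma(w)$, then $\cE_{c',w}(X)<0$ for some $X\in C_c^\infty(\R^4)$. If $c'=\Gamma(w)$, then $\cE_{c',w}\ge0$ on $\cH$. If $c'>\Gamma(w)$, then $\cE_{c',w}$ is coercive on $\cH$, and for every polynomial $\pi$ of degree at most seven, $\pi/D_{c',w}$ is the Fourier transform of an $L^1$ function. The $L^1$ norm is locally bounded in $(c',w)$. In particular, this applies to $\pi/(1+\Lambda)$.
\end{lemma}

\begin{proof}
By \eqref{young}, $D_{c',w}\ge(c'-\Gamma(w))\Lambda$. For $w>0$, equality holds at $\tau=0$, $|k|^2=2/(3w)$. So if $c'<\Gamma(w)$, the symbol is negative at these points, or at infinity when $w\le0$. The first claim follows from the density of $C_c^\infty(\R^4)$ in $\cH$, and the second is immediate.

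If $c'>\Gamma(w)$, then $D_{c',w}\ge\delta(1+\Lambda)$ for some $\delta>0$, because $D_{c',w}(0)=h^2$. This is coercivity. Decompose $\pi/D_{c',w}$ by a smooth parabolic dyadic partition of unity into pieces supported where $1+|k|+|\tau|^{1/2}\approx2^j$, $j\ge0$. After parabolic rescaling and multiplication by $2^j$, the pieces form a bounded set in $C_c^\infty(\R^4)$. Their inverse Fourier transforms thus have $L^1$ norms $O(2^{-j})$, locally uniformly in $(c',w)$.
\end{proof}

\begin{lemma}\label{pot}
Let $Y,V\in L^\infty(\R^4)$ satisfy \eqref{lim1}. Then there is a function $\Phi$ with
\begin{equation}\label{poteq}
L\Phi=V,\qquad L^*Y=-h^2(\Phi+2w\Delta\Phi).
\end{equation}
The derivatives of $\Phi$ of order $0$ to $3$, and those of $Y$ of order $0$ to $5$, are bounded in terms of bounds for $|Y|$, $|V|$ and $|w|$.
\end{lemma}

\begin{proof}
Let $c''=\Gamma(w)+1$, let $D$ be the operator with symbol $D_{c'',w}$, and put $\Phi=D^{-1}L^*(c''V-Y)$. By \eqref{lim1},
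\[
LL^*(c''V-Y)=DV,\qquad h^2(1+2w\Delta)(c''V-Y)=-DY,
\]
which gives \eqref{poteq}. The bounds follow from Lemma \ref{symb}, applied to the definition of $\Phi$ and to $Y=(1+LL^*)^{-1}(Y-h^2V-2h^2w\Delta V)$.
\end{proof}

We use weights $\zeta(z)=\zeta_0(\eps z)$ with $0<\eps\le1$. Here $\zeta_0:\R^4\to(0,1]$ is smooth and equals a multiple of $e^{-|z|}$ for large $|z|$. Each derivative of $\zeta$ of positive order is $O(\eps\zeta)$. Hence conjugating $L$, $L^*$ or $\Delta$ by $\zeta^{\pm1}$ changes the operator by $O(\eps)$ in the norm of $\mathcal L(\cH,L^2(\R^4))$.

\begin{lemma}[Liouville property]\label{liou}
Let $Y,V\in L^\infty(\R^4)$ satisfy \eqref{lim1}--\eqref{lim2}, where $0$ is an interior point of $I$. If $c'>\Gamma(w)$, or if $c'=w=0$, then $Y=0$.
\end{lemma}

\begin{proof}
Taking $s=0$ in \eqref{lim2} gives $YV\ge c'V^2$. Where $V$ is interior to $I$ we have $Y=c'V$, and elsewhere $|V|$ is bounded below. Hence $|Y|\le C|V|$ and $Y^2\le CYV$.

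Let $\Phi$ be as in Lemma \ref{pot}, so that $\zeta\Phi,\zeta Y\in\cH$. For small $\eps$,
\[
\|\zeta^{-1}L^*(\zeta^2Y)-\zeta L^*Y\|\le C\eps\|\zeta Y\|_{\cH}\le C\eps\big(\|\zeta Y\|+\|\zeta L^*Y\|\big).
\]
Since $\int\zeta^2YV=\int\Phi\,L^*(\zeta^2Y)$, we deduce from \eqref{poteq} that
\begin{equation}\label{cacc}
\int\zeta^2YV+h^2\int\zeta^2\Phi(\Phi+2w\Delta\Phi)\le C\eps\big(\|\zeta Y\|+\|\zeta(\Phi+2w\Delta\Phi)\|\big)\|\zeta\Phi\| .
\end{equation}
If $c'=w=0$, the left side is at least $C^{-1}(\|\zeta Y\|^2+\|\zeta\Phi\|^2)$. Choosing $\eps$ small gives $Y=0$.

If $c'>\Gamma(w)$, we insert $YV\ge c'|L\Phi|^2$ and $|Y|\le C|L\Phi|$ into \eqref{cacc} and commute $\zeta$ with $L$ and $\Delta$. This gives
\[
\cE_{c',w}(\zeta\Phi)\le C\eps\|\zeta\Phi\|_{\cH}^2 .
\]
For small $\eps$, the coercivity in Lemma \ref{symb} forces $\Phi=0$. Thus $V=0$ and $Y=0$.
\end{proof}

\end{document}
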